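# Sharp Perturbation Bounds for All Spectral Functionals with Applications to Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral projectors, low-rank approximations and matrix functions are all weighted sums of the eigenprojections of a symmetric matrix $A$. We determine how far any such sum moves, in the spectral norm, when Gaussian noise is added to $A$. For every matrix, every choice of weights and every moment of the error, we give an explicit formula that is correct up to universal constants. There is no eigengap, rank or smoothness assumption, and no logarithm is lost.

The lower bound applies to arbitrary algorithms. As a consequence, under concentrated differential privacy, one Gaussian release of a covariance matrix $A\succeq I$ is minimax optimal up to a constant, simultaneously for every spectrum and every choice of weights. We also show that, under correlated sub-Gaussian noise $E$, all 1-Lipschitz functions simultaneously satisfy $\|f(A+E)-f(A)\|=O(\sqrt n)$. This fails for deterministic perturbations of the same size.

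## 1 Introduction

Let $A\in\mathbb R^{n\times n}$, $n\ge2$, be symmetric, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and a fixed orthonormal eigenbasis $u_1,\dots,u_n$. Many spectral algorithms output a matrix of the form
$$A_\gamma:=\sum_{i=1}^n\gamma_i u_iu_i^\top,\qquad\gamma\in\mathbb R^n .$$
Weights in $\{0,1\}$ give spectral projectors. The weights $\gamma_i=f(\lambda_i)\mathbf 1_{i\le p}$ give the truncated matrix function $f_p(A)$. This family includes rank-$p$ approximation, soft thresholding, regularized inversion and graph filtering.

Suppose that only $\tilde A=A+E$ is available, with eigenvalues $\tilde\lambda_1\ge\dots\ge\tilde\lambda_n$ and eigenvectors $\tilde u_i$. The algorithm then returns $\tilde A_\gamma:=\sum_i\gamma_i\tilde u_i\tilde u_i^\top$ or $f_p(\tilde A)$. *For a given matrix and a given functional, what is the true size of the error?*

**Motivating application: differential privacy.** The Gaussian mechanism publishes a noisy covariance matrix, from which analysts compute the functionals they need [4]. Mangoubi and Vishnoi [2] posed the problem of bounding its error for general weights. They obtained a Frobenius-norm bound for decreasing weights, assuming that all the leading eigengaps exceed the norm of the noise. They later treated rank-$p$ approximation under a single gap condition [3]. These upper bounds leave open whether a mechanism designed for one particular functional could be much more accurate.

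**Limitations of existing bounds.** Our starting point is the work of Tran, Vishnoi and Vu [1]. Let $\delta_p=\lambda_p-\lambda_{p+1}$. For positive semidefinite $A$ with $\delta_p\ge4\|E\|$, they bound the spectral error of rank-$p$ approximation by $O(\|E\|\lambda_p/\delta_p)$. For entire $f$ they obtain
$$\|f_p(\tilde A)-f_p(A)\|=O\Big(\max_z|f(z)|\cdot\frac{\|E\|}{\delta_p}\Big),\tag{1}$$
where $z$ runs over a complex rectangle of diameter comparable to $\lambda_1$. These bounds are deterministic in $E$. They need a large gap and an analytic function, and they can be far from the truth. For $f=\cos$, the prefactor in (1) is exponential in $\lambda_1$.

For eigenspaces, randomness is known to improve the Davis–Kahan theorem [5] under rank or gap assumptions [6, 7, 8]. Closest to our formula is Zhong's bound $\sqrt{\log n}\,\big(\sum_{j>1}(\lambda_1-\lambda_j)^{-2}\big)^{1/2}$ for the leading eigenvector, proved under a condition on all the gaps $\lambda_1-\lambda_j$ [9]. For matrix functions, the deterministic theory [18] requires more than Lipschitz continuity. To our knowledge, no two-sided spectral-norm estimate was known for general functionals.

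**Our contributions.**

- **The exact order of the error.** Under Gaussian noise, we determine every moment of $\|\tilde A_\gamma-A_\gamma\|$ up to universal constants, for all $A$ and $\gamma$ (Theorem 2.1). A corresponding result holds for $f_p$, for every Borel function $f$ (Theorem 2.2).
- **Lipschitz functions and correlated noise.** For sub-Gaussian noise with possibly dependent entries, a bound of order $\sqrt n$ holds for all Lipschitz functions at once (Theorem 2.4).
- **Optimality of the Gaussian mechanism.** Under concentrated privacy, no mechanism that takes the covariance matrix as input improves on Gaussian noise by more than a constant factor. This holds even if the mechanism is tailored to the spectrum and the weights (Theorem 2.5).

## 2 Main results

Except in Theorem 2.4, $E$ is a GOE matrix. Its entries on and above the diagonal are independent centered Gaussians, with variance $2$ on the diagonal and $1$ elsewhere. For noise $\sigma E$, replace $\lambda$ by $\lambda/\sigma$.

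The letters $C,c$ denote positive universal constants, and $a\asymp b$ means $cb\le a\le Cb$. For a random variable $\xi$, we write $\|\xi\|_{L^q}=(\mathbb E|\xi|^q)^{1/q}$.

**Main spectral norm bound.** For each $i$, let $\eta_i\in[1,\sqrt n]$ be the unique positive number for which
$$P_{ij}:=\frac1{(\lambda_i-\lambda_j)^2+\eta_i^2}\qquad\text{satisfies}\qquad\sum_{j=1}^nP_{ij}=1 .$$
Thus $P$ is a Markov kernel that depends only on the spectrum of $A$. Define
$$R(\gamma):=\max_i\Big(\sum_jP_{ij}(\gamma_i-\gamma_j)^2\Big)^{1/2},\qquad Z(\gamma):=\max_{i<j}\,|\gamma_i-\gamma_j|\min\Big\{1,\frac{|u_i^\top Eu_j|}{|\lambda_i-\lambda_j|}\Big\},$$
where the minimum is $1$ if $\lambda_i=\lambda_j$. The variables $u_i^\top Eu_j$, $i<j$, are independent standard Gaussians, so the law of $Z(\gamma)$ is explicit.

**Theorem 2.1 (Main two-sided bound).** *Let $\Delta(\gamma):=\|\tilde A_\gamma-A_\gamma\|$. For every symmetric $A$, every $\gamma\in\mathbb R^n$ and every $q\ge1$,*
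$$\|\Delta(\gamma)\|_{L^q}\asymp R(\gamma)+\|Z(\gamma)\|_{L^q}.$$

The term $R$ measures the spreading of one eigenvector over many others. The term $Z$ measures the strongest interaction within a single pair. The theorem says that these two effects account for the whole error.

Take $q=\log(n/\beta)$ with $0<\beta\le1/2$. Markov's inequality then shows that, with probability at least $1-\beta$,
$$\Delta(\gamma)\le C\,R(\gamma)+C\max_{i<j}|\gamma_i-\gamma_j|\min\Big\{1,\frac{\sqrt{\log(n/\beta)}}{|\lambda_i-\lambda_j|}\Big\}.$$

**Both terms are needed.** If $\lambda=(d,0,\dots,0)$ with $d\ge\sqrt n$ and $\gamma=(1,0,\dots,0)$, then $R\asymp\sqrt n/d$, while $\mathbb EZ\asymp\sqrt{\log n}/d$. Now suppose that the eigenvalues have constant spacing $d\ge\sqrt{\log n}$ and that $\gamma$ is the indicator of the even indices. Then $R\le C/d$, while $\mathbb EZ\asymp\sqrt{\log n}/d$. This projector is therefore stable exactly when $d\gg\sqrt{\log n}$, although $\|E\|$ has order $\sqrt n$.

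**Extension to matrix functions.** When the weights are computed from the noisy eigenvalues, there is one additional term. It involves no eigenvectors.

**Theorem 2.2 (Arbitrary functions).** *Let $f:\mathbb R\to\mathbb R$ be Borel, let $1\le p\le n$, and set $\gamma_i=f(\lambda_i)\mathbf 1_{i\le p}$. For every $q\ge1$,*
$$\big\|\,\|f_p(\tilde A)-f_p(A)\|\,\big\|_{L^q}\asymp R(\gamma)+\|Z(\gamma)\|_{L^q}+\Big\|\max_{i\le p}|f(\tilde\lambda_i)-f(\lambda_i)|\Big\|_{L^q}.$$

**Comparison to the Tran–Vishnoi–Vu bounds.** For $p<n$, define $\kappa_p\in(0,\infty]$ by
$$\kappa_p^2=\sum_{j>p}(\lambda_p-\lambda_j)^{-2}+\sum_{i\le p}(\lambda_i-\lambda_{p+1})^{-2}.$$

**Corollary 2.3 (Truncated Lipschitz functions).** *If $f$ is Lipschitz, then*
$$\mathbb E\|f_p(\tilde A)-f_p(A)\|\le C\big(\sqrt n\,\mathrm{Lip}(f)+|f(\lambda_p)|\min\{1,\kappa_p\}\big).$$

We always have $\kappa_p\le\sqrt n/\delta_p$, and no gap condition is imposed. For example, let $f(y)=y$ and $\lambda_i=\lambda_1i^{-\alpha}$ with $\alpha>0$. The corollary gives $O_\alpha(\sqrt n+p)$, whereas $\|E\|\lambda_p/\delta_p$ has order $p\sqrt n$.

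**Correlated noise.** The inequality $\|f(A+E)-f(A)\|\le C\,\mathrm{Lip}(f)\|E\|$ is false for general $E$, already for $f(y)=|y|$ [17, 18]. Random noise behaves better.

**Theorem 2.4 (All Lipschitz functions at once).** *Let $A$ be symmetric. Let $E$ be a random symmetric matrix with $\mathbb E e^{\operatorname{tr}(EH)}\le e^{K^2\|H\|_F^2}$ for every symmetric $H$. With probability at least $1-e^{-n}$,*
$$\|f(A+E)-f(A)\|\le CK\sqrt n\,\mathrm{Lip}(f)\qquad\text{for every Lipschitz }f:\mathbb R\to\mathbb R.$$

The hypothesis covers all centered sub-Gaussian Wigner matrices. It requires neither independence nor equal variances.

**Application: differentially private spectral functionals.** As in [2, 3], a mechanism takes a covariance matrix as its input. Two inputs are *neighbors* if they have the form $B_0+uu^\top$ and $B_0+vv^\top$, with $B_0\succeq0$ and $\|u\|,\|v\|\le1$. Appendix A recalls $(\varepsilon,\delta)$-differential privacy (DP) and $\rho$-zero-concentrated differential privacy (zCDP).

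Write $\Lambda=\operatorname{diag}(\lambda)$ and $\Gamma=\operatorname{diag}(\gamma)$. For a randomized matrix-valued map $M$, define
$$\operatorname{risk}_q(M):=\sup_{U\in O(n)}\big\|\,\|M(U\Lambda U^\top)-U\Gamma U^\top\|\,\big\|_{L^q}.$$
The Gaussian mechanism is $M_\sigma(B):=(B+\sigma E)_\gamma$. Its risk is given by Theorem 2.1. The competitor $M$ below may depend on $\lambda$, $\gamma$ and $q$.

**Theorem 2.5 (Optimality for every spectrum and all weights).** *Let $q\ge1$. In (b) and (c), assume $\lambda_n\ge1$.*

*(a) If $M(B)$ is any randomized function of $B+\sigma E$, then $\operatorname{risk}_q(M_\sigma)\le C\operatorname{risk}_q(M)$.*

*(b) Let $0<\rho\le1$ and $\sigma=\rho^{-1/2}$. Then $M_\sigma$ is $\rho$-zCDP, and $\operatorname{risk}_q(M_\sigma)\le C\operatorname{risk}_q(M)$ for every $\rho$-zCDP mechanism $M$.*

*(c) Let $0<\varepsilon<1$, $0<\delta\le c\varepsilon/n^2$ and $\sigma=\sqrt{2\log(1.25/\delta)}/\varepsilon$. Then $M_\sigma$ is $(\varepsilon,\delta)$-DP, and $\operatorname{risk}_1(M_\sigma)\le C\sqrt{\log(1/\delta)}\operatorname{risk}_1(M)$ for every $(\varepsilon,\delta)$-DP mechanism $M$.*

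The release $B+\sigma E$ depends on neither $\gamma$ nor $q$, so a single release is optimal for all of these tasks. By comparison, the lower bound of [4] concerns the variance captured by PCA at a worst-case spectrum. The condition $\lambda_n\ge1$ is used only to ensure that nearby matrices are neighbors. Coherence-based improvements such as [23] concern a different, entrywise notion of neighbors.

**Sources of the techniques.** The width $\eta_i$ is the function that Biane [10] uses to describe free convolution with a semicircle law. Lorentzian profiles for individual eigenvector overlaps appear in [11, 12]. We use the Maurey–Pisier rotation argument [15] and the norm bound of Latała, van Handel and Youssef [16]. Our resolvent computation follows the approximate subordination method [13, 14].

Lower bounds through group invariance were developed for PCA by Wahl [21]. Direction-by-direction variance bounds for private mechanisms appear in [22]. The frequency decomposition in the proof of Theorem 2.4 is Peller's technique; see [18].

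## 3 Proof outline

By orthogonal invariance, we may assume $A=\Lambda$ and $u_i=e_i$, so that $A_\gamma=\Gamma$. For the upper bound, we construct one deterministic function $g$ such that $g(\tilde A)$ is close to both $\tilde A_\gamma$ and $\Gamma$. The difficulty is that the noise may shift an eigenvalue much farther than the distance over which the weights change. The function $g$ must anticipate these shifts.

**Step 1: Concentration around a diagonal matrix.** Write $g[y,y']=(g(y)-g(y'))/(y-y')$ and $g[y,y]=g'(y)$. Since $\tilde A$ has a density, almost surely its eigenvalues are simple and a given Lipschitz function $g$ is differentiable at all of them. Put
$$r_i=\Big(\sum_jg[\tilde\lambda_i,\tilde\lambda_j]^2\Big)^{1/2},\qquad m_i=\max_j|g[\tilde\lambda_i,\tilde\lambda_j]|,$$
and let $m_1^*\ge\dots\ge m_n^*$ be the decreasing rearrangement of the $m_i$. Define probability measures on $\mathbb R$ by
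$$\nu_i(J)=\mathbb E\sum_j\langle e_i,\tilde u_j\rangle^2\,\mathbf 1_J(\tilde\lambda_j).$$

**Lemma 3.1 (Fluctuation and mean).** *For Lipschitz $g$, the matrix $\mathbb Eg(\tilde A)$ is diagonal, with entries $\bar g_1,\dots,\bar g_n$, and*
$$\operatorname{fl}(g):=\mathbb E\|g(\tilde A)-\mathbb Eg(\tilde A)\|\le C\,\mathbb E\Big[\max_ir_i+\max_km_k^*\sqrt{\log k}\Big].$$
*Moreover, if $\nu_i(J)\ge2/5$, then $\inf_{y\in J}|g(y)-\bar g_i|\le\frac52\operatorname{fl}(g)$.*

The last assertion lets us find the mean by locating only a constant fraction of each $\nu_i$. We never estimate the tails of $\nu_i$, and this is how we avoid logarithmic losses.

*Proof.* The law of $\tilde A$ is invariant under conjugation by diagonal sign matrices, so the mean is diagonal.

Let $E'$ be an independent copy of $E$, and put $E_\theta=E\sin\theta+E'\cos\theta$. The path $\theta\mapsto g(A+E_\theta)$ is Lipschitz by Fact A.1. Hence
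$$\operatorname{fl}(g)\le\mathbb E\|g(A+E)-g(A+E')\|\le\int_0^{\pi/2}\mathbb E\Big\|\frac{d}{d\theta}g(A+E_\theta)\Big\|\,d\theta .$$
For each $\theta$, the matrices $E_\theta$ and $dE_\theta/d\theta$ are independent GOE matrices. By Fact A.2 and orthogonal invariance, the integrand equals $\mathbb E\|S\circ E'\|$, where $S_{ij}=g[\tilde\lambda_i,\tilde\lambda_j]$ and $\circ$ is the entrywise product. Now apply Fact A.4 conditionally on $E$.

Finally, Jensen's inequality gives $\int|g-\bar g_i|\,d\nu_i\le\mathbb E\|(g(\tilde A)-\bar g_iI)e_i\|\le\operatorname{fl}(g)$. This implies the last assertion. ∎

**Step 2: Locating the eigenvectors and eigenvalues.** On the upper half-plane, define
$$\Phi(w)=\sum_j|w-\lambda_j|^{-2},\qquad G(z)=(zI-\tilde A)^{-1},\qquad F(z)=\mathbb E\|G(z)\|_F^2 .$$
Note that $\Phi(\lambda_i+\mathbf i\eta_i)=1$. Let $\Omega=\{w:\operatorname{Im}w\ge20,\ \Phi(w)\le1/8\}$.

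**Lemma 3.2 (Change of spectral coordinate).** *There is a deterministic map $w\mapsto z(w)$ on $\Omega$ with the following properties, where $z=z(w)$ and $z'=z(w')$.*

*(a) $\frac34\operatorname{Im}w\le\operatorname{Im}z\le\operatorname{Im}w$ and $F(z)\le\frac83\Phi(w)$.*

*(b) $|(z-z')-(w-w')|\le4\sqrt{\Phi(w)\Phi(w')}\,|w-w'|$. In particular, $|w-w'|\le2|z-z'|$.*

*(c) If $\operatorname{Re}w=\lambda_j$, then $\nu_j\big([\operatorname{Re}z-\operatorname{Im}w,\ \operatorname{Re}z+\operatorname{Im}w]\big)\ge2/5$.*

Applied to a monotone function, Lemmas 3.1 and 3.2 also locate each individual eigenvalue.

**Lemma 3.3 (Eigenvalue location).** *There is a universal $\phi_0\in(0,1/100]$ with the following property. If $w=\lambda_i+\mathbf i\tau$, $\tau\ge20$ and $\Phi(w)\le\phi_0$, then for all $s\ge0$,*
$$\mathbb P\big(|\tilde\lambda_i-\operatorname{Re}z(w)|>3\tau+s\big)\le e^{-s^2/4}.$$

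**Step 3: Construction of $g$.** Step 2 assigns to each eigenvalue a center $y_i$ and a width $\tau_i$. Bounds on $R$ and $Z$ force the weights to vary slowly at these widths. They can then be interpolated.

**Lemma 3.4 (Interpolation).** *Let $y_i\in\mathbb R$ and $\tau_i>0$. Suppose that for all $i,k$,*
$$|\gamma_i-\gamma_k|\le K_0\Big(1+\frac{|y_i-y_k|}{\max\{\tau_i,\tau_k\}}\Big).$$
*Then there is a function $g:\mathbb R\to\mathbb R$ such that:*

*(i) $|g(y)-\gamma_k|\le CK_0(1+|y-y_k|/\tau_k)$ for all $y$ and $k$;*

*(ii) $g$ is $(CK_0/\tau_k)$-Lipschitz on $[y_k-5\tau_k,y_k+5\tau_k]$ for every $k$;*

*(iii) $g$ is $(CK_0/\min_k\tau_k)$-Lipschitz on $\mathbb R$.*

Section 4 deduces the upper bound from these lemmas. Section 5 proves Lemmas 3.2–3.4.

**Step 4: The lower bound.** A small rotation of $A$ in the $(i,j)$ coordinate plane is hard to detect, but it changes the $(i,j)$ entry of the target. Summing the resulting errors along a row gives $R$. Comparing larger rotations in all planes gives $Z$. The argument applies to arbitrary estimators and to private mechanisms (Section 6).

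## 4 The upper bound in Theorem 2.1

**Proposition 4.1.** *If $q\ge1$, $R(\gamma)\le1$ and $\mathbb P(Z(\gamma)>1)\le32^{-q}$, then $\|\Delta(\gamma)\|_{L^q}\le C$.*

The upper bound in Theorem 2.1 follows by dividing $\gamma$ by $R(\gamma)+32\|Z(\gamma)\|_{L^q}$. If this number is zero, then $\gamma$ is constant and $\Delta(\gamma)=0$.

We will use the following observation twice. Let $w=\lambda_i+\mathbf i\tau$ with $\tau>0$, let $d=|\lambda_i-\lambda_k|$, and put $w'=\lambda_k+\mathbf i(\tau+d/2)$. Then $|w-w'|=\sqrt5\,d/2\le\sqrt5\operatorname{Im}w'$. By the triangle inequality and $(1+\sqrt5)^2<11$,
$$\Phi(w')\le11\,\Phi(w),\qquad|w'-\lambda_j|\le(1+2d/\tau)\,|w-\lambda_j|\quad\text{for all }j.\tag{2}$$

### 4.1 Choosing the widths

We first find numbers $b_i>0$ such that
$$\sum_ie^{-b_i^2}\le e^{-q},\qquad|\gamma_i-\gamma_j|\le1+\frac{|\lambda_i-\lambda_j|}{b_i}\quad\text{for all }i,j.\tag{3}$$
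Call a pair $\{i,j\}$ *large* if $|\gamma_i-\gamma_j|>1$, and for such a pair put $a_{ij}=|\lambda_i-\lambda_j|/|\gamma_i-\gamma_j|$. Up to a null event, $Z(\gamma)>1$ exactly when $|E_{ij}|>a_{ij}$ for some large pair. A standard Gaussian $\xi$ satisfies $\mathbb P(|\xi|>a)\ge e^{-a^2}/\sqrt2$, because $(a+u)^2/2\le a^2+u^2$. By independence,
$$\frac1{\sqrt2}\sum_{\{i,j\}\text{ large}}e^{-a_{ij}^2}\le-\log\mathbb P(Z(\gamma)\le1)\le2\cdot32^{-q}.$$
Let $b_i$ be the minimum of $\sqrt{q+\log(2n)}$ and the numbers $a_{ij}$ over large pairs containing $i$. Then
$$\sum_ie^{-b_i^2}\le\tfrac12e^{-q}+4\sqrt2\cdot32^{-q}\le e^{-q}.$$
In particular, $b_i\ge\sqrt q$. The second part of (3) holds by construction.

Let $\tau_i$ be the least $\tau\ge20b_i$ with $\Phi(\lambda_i+\mathbf i\tau)\le\phi_0$. Then $\tau_i\ge\eta_i$. Put
$$w_i=\lambda_i+\mathbf i\tau_i\in\Omega,\qquad y_i=\operatorname{Re}z(w_i).$$
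Lemma 3.2(a) and (b) give
$$|w_i-\lambda_j|\le|w_i-w_j|+\tau_j\le2|y_i-y_j|+3\max\{\tau_i,\tau_j\}.\tag{4}$$

Call an index $i$ *good* if $|\tilde\lambda_i-y_i|\le4\tau_i$. Let $N$ be the number of indices that are not good, and set
$$L=\max\Big\{1,\ \max_i\frac{|\tilde\lambda_i-y_i|}{\tau_i}\Big\}.$$
For $u\ge1$, Lemma 3.3 and (3) give
$$\sum_i\mathbb P\big(|\tilde\lambda_i-y_i|>(3+u)\tau_i\big)\le\sum_ie^{-u^2b_i^2}\le e^{-qu^2}.$$
Therefore
$$\mathbb EN\le1,\qquad\|L\|_{L^q}\le C.\tag{5}$$

### 4.2 The weights vary slowly

We claim that
$$|\gamma_i-\gamma_k|\le C\Big(1+\frac{|\lambda_i-\lambda_k|}{\tau_i}\Big)\qquad\text{for all }i,k.\tag{6}$$
If $\tau_i=20b_i$, this follows from (3).

Otherwise $\Phi(w_i)=\phi_0$, so the numbers $\pi_j=|w_i-\lambda_j|^{-2}$ sum to $\phi_0$. Apply (2) with $w=w_i$. Since $\Phi(w')<1$, we have $\eta_k\le\operatorname{Im}w'$. Hence
$$\pi_j\le P_{ij},\qquad\pi_j\le(1+2d/\tau_i)^2P_{kj}.$$
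The triangle inequality in $\ell^2(\pi)$ and the assumption $R(\gamma)\le1$ now give
$$\sqrt{\phi_0}\,|\gamma_i-\gamma_k|\le\Big(\sum_j\pi_j(\gamma_i-\gamma_j)^2\Big)^{1/2}+\Big(\sum_j\pi_j(\gamma_k-\gamma_j)^2\Big)^{1/2}\le2+\frac{2d}{\tau_i}.$$
This proves (6).

Order any pair so that $\tau_i\ge\tau_k$, and combine (6) with (4). This verifies the hypothesis of Lemma 3.4 with a universal $K_0$. Let $g$ be the resulting function. By (i) and (iii),
$$\|g(\tilde A)-\tilde A_\gamma\|=\max_i|g(\tilde\lambda_i)-\gamma_i|\le CL,\qquad\mathrm{Lip}(g)\le C/\sqrt q.\tag{7}$$

### 4.3 The fluctuation of $g(\tilde A)$

Fix $y\in\mathbb R$ and write $\ell_j=|y-y_j|+\tau_j$. For every good $j$,
$$|g[y,\tilde\lambda_j]|\le C\,\frac{1+|g(y)-\gamma_j|}{\ell_j}\le\frac C{\tau_j}.\tag{8}$$
Indeed, if $|y-y_j|\le5\tau_j$, the first inequality follows from (ii). Otherwise $|y-\tilde\lambda_j|\ge\ell_j/6$, and $|g(\tilde\lambda_j)-\gamma_j|\le C$ by (i). The second inequality also follows from (i).

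By (4), $|w_k-\lambda_j|\le3(\ell_k+\ell_j)$ for all $k,j$. Consequently,
$$\ell_j^{-2}\le36P_{kj}\qquad\text{whenever }\ell_k\le\ell_j.\tag{9}$$
Choosing $k$ to minimize $\ell_k$ shows that $\sum_j\ell_j^{-2}\le36$.

*Row norms.* Take $y=\tilde\lambda_i$, where $i$ need not be good. Then $\ell_i\le2L\tau_i$ and $|g(y)-\gamma_i|\le CL$. If $\ell_j<\ell_i$, then $|\lambda_i-\lambda_j|\le6\ell_i\le12L\tau_i$, so $|\gamma_i-\gamma_j|\le CL$ by (6). If $\ell_j\ge\ell_i$, we use (9) with $k=i$. The two cases together give
$$\sum_j\frac{(1+|g(y)-\gamma_j|)^2}{\ell_j^2}\le CL^2\sum_j\ell_j^{-2}+C\sum_jP_{ij}(\gamma_i-\gamma_j)^2\le CL^2 .$$
By (8), this bounds the contribution of the good indices to $r_i^2$. Each remaining index contributes at most $\mathrm{Lip}(g)^2\le C$. Thus $r_i^2\le C(L^2+N)$ for every $i$.

*Row maxima.* If $k\le2N$, then $m_k^*\sqrt{\log k}\le C\sqrt N$. If $k>2N$, more than half of the $k$ rows with the largest $m_j$ are good. By (3), one of these good rows has $e^{-b_j^2}\le2e^{-q}/k\le1/k$. For that row, (8) gives $m_k^*\le m_j\le C/b_j$. Hence $m_k^*\sqrt{\log k}\le C$.

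Lemma 3.1 and (5) now yield $\operatorname{fl}(g)\le C\,\mathbb E(L+\sqrt N)\le C$.

### 4.4 Completing the proof of Proposition 4.1

By Lemma 3.2(c), $\nu_i([y_i-\tau_i,y_i+\tau_i])\ge2/5$. On this interval, $|g-\gamma_i|\le C$ by (i). The last assertion of Lemma 3.1 therefore gives $|\bar g_i-\gamma_i|\le C$ for every $i$. Since $\mathbb Eg(\tilde A)$ is diagonal,
$$\mathbb E\|g(\tilde A)-\Gamma\|\le\operatorname{fl}(g)+\max_i|\bar g_i-\gamma_i|\le C.$$
By (7) and Fact A.1, the map $E\mapsto\|g(A+E)-\Gamma\|$ is $(C/\sqrt q)$-Lipschitz in the Frobenius norm. By Fact A.3, its $L^q$ norm is at most $C$. Finally, (7) gives $\Delta(\gamma)\le\|g(\tilde A)-\Gamma\|+CL$, and (5) completes the proof. ∎

## 5 Resolvent, location and interpolation estimates

### 5.1 Proof of Lemma 3.2

Put $\omega(z)=z-\mathbb E\operatorname{tr}G(z)$. We will construct $z(\cdot)$ as an inverse of $\omega$.

**An approximate equation.** Fix $z$ with $t=\operatorname{Im}z\ge10$. We omit the argument $z$ and write $\bar G_j=\mathbb EG_{jj}$. The identity $t\|Ge_j\|^2=-\operatorname{Im}G_{jj}$ shows that $\bar G_j\ne0$ and that
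$$tF=-\sum_j\operatorname{Im}\bar G_j,\qquad\operatorname{Im}\omega=t(1+F),\qquad|\mathbb E(G^2)_{jj}|\le\mathbb E\|Ge_j\|^2\le\frac{|\bar G_j|}t.\tag{10}$$

The derivative of $G$ in a direction $H$ is $GHG$. Gaussian integration by parts therefore gives $\mathbb E(EG)_{jj}=\mathbb E[(G^2)_{jj}+G_{jj}\operatorname{tr}G]$. Since $(z-\lambda_j)G_{jj}=1+(EG)_{jj}$, we obtain
$$(\omega-\lambda_j)\bar G_j-1=\mathbb E(G^2)_{jj}+\mathbb E\big[(G_{jj}-\bar G_j)(\operatorname{tr}G-\mathbb E\operatorname{tr}G)\big].\tag{11}$$
By the Poincaré inequality (Fact A.3),
$$\operatorname{Var}(\operatorname{tr}G)\le2\,\mathbb E\|G^2\|_F^2\le\frac{2F}{t^2},\qquad\operatorname{Var}(G_{jj})\le2\,\mathbb E\|Ge_j\|^4\le\frac2{t^2}\big(\operatorname{Var}(G_{jj})+|\bar G_j|^2\big).$$
The second inequality implies $\operatorname{Var}(G_{jj})\le4|\bar G_j|^2/t^2$. So the right side of (11) has modulus at most
$$|\bar G_j|\Big(\frac1t+\frac{2\sqrt{2F}}{t^2}\Big)\le|\bar G_j|\,\frac{2(1+F)}t=|\bar G_j|\,\frac{2\operatorname{Im}\omega}{t^2}.$$
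Dividing (11) by $\bar G_j$ gives
$$\bar G_j=\frac1{\omega-\lambda_j+\theta_j},\qquad|\theta_j|\le\frac{\operatorname{Im}\omega}{50}.\tag{12}$$
In particular, $-\operatorname{Im}\bar G_j\le2\operatorname{Im}\omega/|\omega-\lambda_j|^2$. Summing over $j$ and using (10), we find
$$F\le2(1+F)\,\Phi(\omega).\tag{13}$$

**Inverting $\omega$.** Let $\mathcal U=\{z:\operatorname{Im}z>10,\ F(z)<1/2\}$. The resolvent identity and Cauchy–Schwarz give
$$|\omega(z)-\omega(z')-(z-z')|\le\sqrt{F(z)F(z')}\,|z-z'|.\tag{14}$$
Thus $\omega$ is bi-Lipschitz on $\overline{\mathcal U}$, and $\omega(\overline{\mathcal U})$ is closed. Since $\omega$ is holomorphic and nonconstant, $\omega(\mathcal U)$ is open.

Suppose that $z\in\overline{\mathcal U}$ and $\omega(z)\in\Omega$. Then (13) gives $F(z)\le1/3$, and (10) gives $\operatorname{Im}z\ge15$. Hence $z\in\mathcal U$. It follows that $\omega(\mathcal U)\cap\Omega$ is both open and closed in $\Omega$. It contains $\omega(\mathbf it)$ for large $t$.

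The set $\Omega$ is connected, because it contains a half-plane and is preserved by upward translations. Therefore $\Omega\subset\omega(\mathcal U)$. Let $z(w)$ be the unique preimage of $w$ in $\mathcal U$.

**The three properties.** Part (a) follows from $F\le1/3$, (10) and (13). By (14), $|z-z'|\le\frac32|w-w'|$. Substituting this and (a) into (14) gives (b).

For (c), let $w=\lambda_j+\mathbf i\tau$ and $t=\operatorname{Im}z\in[3\tau/4,\tau]$. By (12),
$$\int\frac{t^2}{|z-y|^2}\,\nu_j(dy)=-t\operatorname{Im}\bar G_j\ge\frac34\cdot\frac{0.98}{1.02^2}>0.7 .$$
The integrand is at most $1$ everywhere, and at most $1/2$ when $|y-\operatorname{Re}z|>t$. So $\nu_j\{|y-\operatorname{Re}z|\le t\}\ge2/5$. ∎

### 5.2 Proof of Lemma 3.3

Write $z=z(w)$ and $y_0=\operatorname{Re}z$. For an index $k$, take $d$ and $w'$ as in (2). Then $\Phi(w')\le0.11$, so $w'\in\Omega$. By Lemma 3.2(b),
$$|\operatorname{Re}z(w')-y_0-(\lambda_k-\lambda_i)|\le d/2 .$$
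Since $\operatorname{Im}w'=\tau+d/2$, Lemma 3.2(c) gives
$$\nu_k\big([y_0-\tau,\infty)\big)\ge\tfrac25\quad(k\le i),\qquad\nu_k\big((-\infty,y_0+\tau]\big)\ge\tfrac25\quad(k\ge i).\tag{15}$$

Let $g(y)=\max\{-4\tau,\min\{y-y_0,4\tau\}\}$. Its divided differences satisfy
$$|g[y,y']|\le\frac{18\tau}{|y-z|}.$$
If $|y-y_0|\le8\tau$, this holds because $g$ is 1-Lipschitz. Otherwise, either $g(y)=g(y')$, or $|y-y'|\ge|y-y_0|/2\ge\frac49|y-z|$. In the latter case we use $|g(y)-g(y')|\le8\tau$.

By the symmetry of divided differences, it follows that $r_k\le18\tau\|G(z)\|_F$ and $m_k^*\le18\tau\|G(z)\|_F/\sqrt k$ for all $k$. Lemmas 3.1 and 3.2(a) give $\operatorname{fl}(g)\le C\tau\sqrt{\phi_0}$. Choose $\phi_0$ so that this is at most $\tau/5$.

By (15) and Lemma 3.1, $\bar g_k\ge-3\tau/2$ for $k\le i$, and $\bar g_k\le3\tau/2$ for $k\ge i$. So the $i$th largest eigenvalue of $\mathbb Eg(\tilde A)$ lies in $[-3\tau/2,3\tau/2]$. Since $g$ is nondecreasing, the $i$th largest eigenvalue of $g(\tilde A)$ is $g(\tilde\lambda_i)$.

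The inequalities of Weyl and Markov now give $|g(\tilde\lambda_i)|\le5\tau/2$ with probability at least $4/5$. On this event, $|\tilde\lambda_i-y_0|\le5\tau/2$. Thus $|\tilde\lambda_i-y_0|$ is a 1-Lipschitz function of $E$ with median at most $3\tau$, and Fact A.3 finishes the proof. ∎

### 5.3 Proof of Lemma 3.4

We may assume $K_0=1$. Put $\tau_*=\min_k\tau_k$ and
$$h(y)=\min_i\Big(\gamma_i+\frac{|y-y_i|}{\tau_i}\Big),\qquad\psi(y)=\max\Big\{\tau_*,\ \max_i\Big(\tau_i-\frac{|y-y_i|}{10}\Big)\Big\}.$$
The hypothesis implies $|\gamma_i-\gamma_k|\le1+|y-y_i|/\tau_i+|y-y_k|/\tau_k$. Hence
$$|h(y)-\gamma_k|\le1+|y-y_k|/\tau_k\qquad\text{for all }y,k.\tag{16}$$

The oscillation of $h$ on $[y,y+\psi(y)]$ is at most $24$. If $\psi(y)=\tau_*$, this holds because $h$ is $(1/\tau_*)$-Lipschitz. Otherwise the interval lies within distance $11\tau_i$ of $y_i$ for some $i$, and (16) applies.

Define
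$$g(y)=\frac1{\psi(y)}\int_y^{y+\psi(y)}h(u)\,du .$$
Then $|g-h|\le24$, which gives (i). The function $g$ is locally Lipschitz and $|\psi'|\le1/10$. Almost everywhere,
$$|g'(y)|=\frac{\big|(1+\psi'(y))\big(h(y+\psi(y))-g(y)\big)+g(y)-h(y)\big|}{\psi(y)}\le\frac{51}{\psi(y)}.$$
We have $\psi\ge\tau_k/2$ on $[y_k-5\tau_k,y_k+5\tau_k]$, and $\psi\ge\tau_*$ everywhere. This gives (ii) and (iii). ∎

## 6 Lower bounds – Proofs of Theorems 2.1 and 2.5

### 6.1 A lower bound for stable maps

Let $M$ be a randomized map from the orbit $\{U\Lambda U^\top:U\in O(n)\}$ to the symmetric matrices. Call $M$ *equivariant* if $M(QBQ^\top)$ has the law of $QM(B)Q^\top$ for all orthogonal $Q$. Call it *$\zeta$-stable* if
$$\mathbb P(M(B')\in\mathcal S)\ge\tfrac12\quad\Longrightarrow\quad\mathbb P(M(B)\in\mathcal S)\ge e^{-6(1+\|B-B'\|^2)}-\zeta$$
for all Borel sets $\mathcal S$ and all $B,B'$ in the orbit with $\operatorname{rank}(B-B')\le2$.

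**Proposition 6.1.** *Let $M$ be equivariant and $\zeta$-stable, with $0\le\zeta\le c_0:=e^{-12}/2$. Put $X=M(\Lambda)-\Gamma$, and suppose that $\mu=\mathbb E\|X\|$ is finite. Then $R(\gamma)\le C\mu$, and for every $s>2\mu$,*
$$\mathbb P(Z(\gamma)>21s)\le e^6\big(\mathbb P(\|X\|>s)+n^2\zeta\big).\tag{17}$$

*Proof.* For $i\ne j$ and $a\in[0,1]$, let $Q=Q_{ij}(a)$ be the rotation of the $(i,j)$ plane by the angle $\theta\in[0,\pi/4]$ with $\sin2\theta=a$. For symmetric $Y$,
$$(QYQ^\top)_{ij}=Y_{ij}\cos2\theta+\tfrac a2(Y_{ii}-Y_{jj}).\tag{18}$$
The matrix $Q\Lambda Q^\top-\Lambda$ has rank at most $2$ and norm $|\lambda_i-\lambda_j|\sin\theta\le a|\lambda_i-\lambda_j|$. By equivariance, $M(Q\Lambda Q^\top)$ has the law of $Q(\Gamma+X)Q^\top$.

*The term $R$.* Fix $i$. Put $T=4/c_0$, $\mathcal G=\{\|X\|\le T\mu\}$ and $v_j=(\mathbb E[X_{ij}^2\mathbf 1_{\mathcal G}])^{1/2}$. Then $\sum_jv_j^2\le T^2\mu^2$. By Markov's inequality, the event $\mathcal G_j=\mathcal G\cap\{|X_{ij}|\le\sqrt T\,v_j\}$ has probability at least $1-c_0/2$.

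For $j\ne i$, take $a=\sqrt{P_{ij}}$, so that $a|\lambda_i-\lambda_j|\le1$. Consider
$$\mathcal S=\Big\{Y:\ \big|Y_{ij}-\tfrac a2(\gamma_i-\gamma_j)\big|\le\sqrt T\,v_j+aT\mu\Big\}.$$
By (18), $Q(\Gamma+X)Q^\top\in\mathcal S$ on $\mathcal G_j$. Stability gives $\mathbb P(\Gamma+X\in\mathcal S)\ge c_0$, so this event intersects $\mathcal G_j$. Therefore
$$\tfrac12\sqrt{P_{ij}}\,|\gamma_i-\gamma_j|\le2\sqrt T\,v_j+\sqrt{P_{ij}}\,T\mu .$$
Taking the $\ell^2$ norm over $j$ and using $\sum_jP_{ij}=1$ gives $R(\gamma)\le C\mu$.

*The term $Z$.* Let $\mathcal P$ be the set of pairs $i<j$ with $|\gamma_i-\gamma_j|\ge6s$. For such a pair, put
$$Q=Q_{ij}\Big(\frac{6s}{|\gamma_i-\gamma_j|}\Big),\qquad\Gamma^{ij}=Q\Gamma Q^\top,\qquad x_{ij}=\frac{s\,|\lambda_i-\lambda_j|}{|\gamma_i-\gamma_j|}.$$
The only nonzero off-diagonal entries of $\Gamma^{ij}$ are in positions $(i,j)$ and $(j,i)$, and they have modulus $3s$. So the closed spectral-norm balls of radius $s$ around $\Gamma$ and around the matrices $\Gamma^{ij}$ are pairwise disjoint.

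Since $\mathbb P(\|X\|\le s)\ge1/2$, the output $M(Q\Lambda Q^\top)$ lies in the ball around $\Gamma^{ij}$ with probability at least $1/2$. Also $\|Q\Lambda Q^\top-\Lambda\|\le6x_{ij}$. Stability and disjointness give
$$\mathbb P(\|X\|>s)\ge e^{-6}\sum_{\mathcal P}e^{-216x_{ij}^2}-n^2\zeta .$$
On the other hand, a union bound gives
$$\mathbb P(Z(\gamma)>21s)\le\sum_{\mathcal P}\mathbb P(|E_{ij}|\ge21x_{ij})\le\sum_{\mathcal P}e^{-441x_{ij}^2/2}.$$
Since $441/2>216$, this proves (17). ∎

### 6.2 Proof of Theorem 2.5 and completion of Theorem 2.1

The privacy of $M_\sigma$ is recorded in Fact A.6. Let $M$ be a competitor with finite risk. Symmetrizing its output does not increase the risk, so we assume that the output is symmetric.

Put $\sigma_0=\sigma$ in (a) and (b), and $\sigma_0=1/\varepsilon$ in (c). Replace $\lambda$ by $\lambda/\sigma_0$ and $M$ by $B\mapsto M(\sigma_0B)$. In these units, the risk of $M_{\sigma_0}$ is $\|\Delta(\gamma)\|_{L^q}$.

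**Verifying stability.** Let $B,B'$ be in the orbit, with $\operatorname{rank}(B-B')\le2$, and put $d=\|B-B'\|$. Their traces agree, so $B'-B=d(vv^\top-uu^\top)$ for some orthonormal $u,v$. Write $\pi=\mathbb P(M(B)\in\mathcal S)$ and $\pi'=\mathbb P(M(B')\in\mathcal S)$.

In case (a), the Rényi divergence of order $2$ between $B'+E$ and $B+E$ is $\|B-B'\|_F^2/2=d^2$. By Cauchy–Schwarz, $\pi\ge e^{-d^2}\pi'^2$.

In cases (b) and (c), every matrix on the segment from $\sigma_0B$ to $\sigma_0B'$ is $\succeq I$. Dividing this segment into $k=\lceil\sigma_0d\rceil$ equal parts therefore gives a chain of neighbors. Since $\sigma_0\ge1$, we have $k/\sigma_0\le d+1$. Group privacy (Fact A.6) gives
$$\pi\ge e^{-2(d+1)^2}\pi'^2\quad\text{in (b)},\qquad\pi\ge e^{-(d+1)}\pi'-\delta/\varepsilon\quad\text{in (c)}.$$

Now replace $M$ by $B\mapsto V^\top M(VBV^\top)V$, where $V$ is an independent Haar orthogonal matrix. The new map is equivariant, and its risk is no larger. By Jensen's inequality, the three bounds on $\pi$ survive this averaging. The new map is therefore $0$-stable in (a) and (b), and $(\delta/\varepsilon)$-stable in (c).

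**Parts (a) and (b).** Integrating (17) with $\zeta=0$ gives
$$\mathbb E(Z(\gamma)/21)^q\le(2\mu)^q+e^6\,\mathbb E\|X\|^q.$$
Together with $R(\gamma)\le C\mu$, this yields
$$R(\gamma)+\|Z(\gamma)\|_{L^q}\le C\operatorname{risk}_q(M).\tag{19}$$
The upper bound of Section 4 now proves (a) and (b). Taking $M=M_1$ in (19) proves the lower bound in Theorem 2.1.

**Part (c).** Take $s>64e^6\mu$. If the constant $c$ in the statement is small enough, (17) gives $\mathbb P(Z(\gamma)>21s)\le1/32$. Also $R(\gamma)\le Cs$. Proposition 4.1 with $q=1$, applied after rescaling $\gamma$, gives $\mathbb E\Delta(\gamma)\le Cs$. Hence $\operatorname{risk}_1(M_{\sigma_0})\le C\operatorname{risk}_1(M)$.

It remains to multiply the noise level by $a=\sigma/\sigma_0\ge1$, that is, to replace $\lambda$ by $\lambda/a$. This multiplies $Z$ by at most $a$. The new widths $\eta_i'$ satisfy $\Phi(\lambda_i+\mathbf ia\eta_i')=a^{-2}\le1$, so $a\eta_i'\ge\eta_i$. The new kernel is therefore at most $a^2P$ entrywise, and $R$ also grows by a factor of at most $a$. By Theorem 2.1, $\operatorname{risk}_1(M_\sigma)\le Ca\operatorname{risk}_1(M_{\sigma_0})$. ∎

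## 7 Matrix functions – Proofs of Theorems 2.2 and 2.4

### 7.1 Proof of Theorem 2.2 and Corollary 2.3

Put $Y=\|f_p(\tilde A)-f_p(A)\|$ and
$$W=\max_{i\le p}|f(\tilde\lambda_i)-f(\lambda_i)|=\|f_p(\tilde A)-\tilde A_\gamma\|.$$
Since $Y\le\Delta(\gamma)+W$, the upper bound follows from Theorem 2.1.

The map $M(B)=f_p(B+E)$ has risk $\|Y\|_{L^q}$. So (19) gives $R(\gamma)+\|Z(\gamma)\|_{L^q}\le C\|Y\|_{L^q}$. Since $W\le Y+\Delta(\gamma)$, Theorem 2.1 then gives $\|W\|_{L^q}\le C\|Y\|_{L^q}$. This proves Theorem 2.2.

For the corollary, write
$$\gamma_i=h(\lambda_i)+f(\lambda_p)\chi_i,\qquad h(y)=f(\max\{y,\lambda_p\})-f(\lambda_p),\qquad\chi_i=\mathbf 1_{i\le p}.$$
Both $R$ and $Z$ are seminorms in the weights. For the weights $h(\lambda_i)$, we have $R\le\sqrt n\,\mathrm{Lip}(f)$ and $Z\le\|E\|\,\mathrm{Lip}(f)$. Also $W\le\|E\|\,\mathrm{Lip}(f)$, and $\mathbb E\|E\|\le C\sqrt n$.

The definitions give $R(\chi)\le\min\{1,\kappa_p\}$ and $Z(\chi)\le1$. Suppose that $\kappa_p<\infty$. For $i=p+1-a$ and $j=p+b$ with $a,b\ge1$, the ordering of the eigenvalues gives $(\lambda_i-\lambda_j)^2\ge\max\{a,b\}/\kappa_p^2$. Therefore
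$$\mathbb EZ(\chi)^6\le15\kappa_p^6\sum_{a,b\ge1}\max\{a,b\}^{-3}\le C\kappa_p^6 .$$
Theorem 2.2 with $q=1$ now gives the corollary. ∎

### 7.2 Proof of Theorem 2.4

The hypothesis is invariant under orthogonal conjugation, so we assume $A=\Lambda$. For a $C^1$ function $h$, let $S_h=(h[\lambda_i,\lambda_j])_{i,j}$.

**The linear term.** Suppose that $|h'|\le1$. Consider the derivatives of $h$ at the distinct eigenvalues, and its slopes between consecutive distinct eigenvalues. These are at most $2n$ numbers in $[-1,1]$. Each entry of $S_h$ is a convex combination of them, with coefficients depending only on $\lambda$. So every such $S_h$ lies in the convex hull of at most $4^n$ fixed symmetric matrices $S$ with entries in $[-1,1]$.

For one of these matrices $S$ and a unit vector $x$, we have $x^\top(S\circ E)x=\operatorname{tr}(EH)$, where $H=S\circ xx^\top$ satisfies $\|H\|_F\le1$. The hypothesis gives
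$$\mathbb P\big(|x^\top(S\circ E)x|>5K\sqrt n\big)\le2e^{-25n/4}.$$
Take a $1/4$-net of the unit sphere with at most $9^n$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. Since $2\cdot36^ne^{-25n/4}\le e^{-n}$, with probability at least $1-e^{-n}$ we have
$$\|S_h\circ E\|\le10K\sqrt n\qquad\text{for all }h\in C^1\text{ with }|h'|\le1.\tag{20}$$
In particular, $\|E\|\le10K\sqrt n$.

**The remainder.** Fix $E\ne0$ satisfying (20), and put
$$\operatorname{Rem}(h)=h(A+E)-h(A)-S_h\circ E .$$
Suppose that $h$ is real and bounded, with Fourier transform supported in $[-b,b]$. By Fact A.5, $h$ is entire and $|h^{(m)}(0)|\le b^m\|h\|_\infty$. For a unit vector $x$, the function $t\mapsto x^\top h(A+tE)x$ is therefore entire, of exponential type at most $b\|E\|$. It is bounded by $\|h\|_\infty$ on the real line. Facts A.2 and A.5 and Taylor's formula give
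$$\|\operatorname{Rem}(h)\|\le\tfrac12b^2\|E\|^2\|h\|_\infty.\tag{21}$$

Let $f$ be 1-Lipschitz. Truncating $f$ outside an interval that contains both spectra, we may assume that it is bounded. Fix a Schwartz probability density $\varphi$ whose Fourier transform is supported in $[-1,1]$. For $k\ge0$, set
$$h_k(y)=\int f(y-2^k\|E\|u)\,\varphi(u)\,du .$$
Then $|h_k'|\le1$ and $\|h_k-f\|_\infty\le C2^k\|E\|$. The Fourier support of $h_k$ has radius at most $(2^k\|E\|)^{-1}$.

By (21), $\|\operatorname{Rem}(h_k-h_{k+1})\|\le C2^{-k}\|E\|$ and $\|\operatorname{Rem}(h_k)\|\le4^{-k}\|f\|_\infty\to0$. Summing over $k$ gives $\|\operatorname{Rem}(h_0)\|\le C\|E\|$. Consequently,
$$\|f(A+E)-f(A)\|\le2\|f-h_0\|_\infty+\|S_{h_0}\circ E\|+\|\operatorname{Rem}(h_0)\|\le CK\sqrt n .\qquad∎$$

## 8 Conclusion and future work

Under Gaussian noise, the spectral-norm error of every weighted sum of eigenprojections is determined by two explicit quantities. The same quantities bound the risk of every estimator and every zCDP mechanism from below. No eigengap or regularity assumption is needed for either statement.

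Several questions remain. The two-sided formula is proved only for GOE noise; for other noise we have only Theorem 2.4. Does the upper bound of Theorem 2.1, with $Z$ defined by Gaussian variables, hold for all sub-Gaussian Wigner matrices? Is there a similar formula for Schatten and Ky Fan norms? On the privacy side, our lower bounds concern mechanisms whose input is the covariance matrix, and we do not treat mechanisms that read the individual records. Finally, Theorem 2.5(c) leaves a factor of $\sqrt{\log(1/\delta)}$.

## Appendix A: Some classical tools

All matrices below are real symmetric, and $E$ is a GOE matrix. In the Frobenius inner product, $E/\sqrt2$ is a standard Gaussian vector.

**Fact A.1 (Weyl and Frobenius bounds [24]).** The ordered eigenvalues satisfy $|\lambda_i(B)-\lambda_i(B')|\le\|B-B'\|$. For Lipschitz $g$, we have $\|g(B)-g(B')\|_F\le\mathrm{Lip}(g)\|B-B'\|_F$.

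**Fact A.2 (Daleckii–Krein formula [24]).** Let $B=V\operatorname{diag}(\beta_i)V^\top$ with $V$ orthogonal, and let $g$ be $C^1$. The derivative of $B\mapsto g(B)$ in a direction $H$ is $V\big(S\circ(V^\top HV)\big)V^\top$, where $S_{ij}=g[\beta_i,\beta_j]$. If the $\beta_i$ are distinct, it suffices that $g$ be differentiable at each of them, because simple eigenvalues and their projections depend smoothly on $B$.

**Fact A.3 (Gaussian inequalities [25]).** For a smooth Lipschitz function $\Psi$, real or complex valued, $\operatorname{Var}\Psi(E):=\mathbb E|\Psi-\mathbb E\Psi|^2\le2\,\mathbb E\|\nabla\Psi(E)\|_F^2$. If $\Psi$ is real valued and $a$-Lipschitz in the Frobenius norm, then
$$\mathbb P(\Psi>\operatorname{Med}\Psi+s)\le e^{-s^2/(4a^2)},\qquad\|\Psi-\mathbb E\Psi\|_{L^q}\le Ca\sqrt q .$$

**Fact A.4 (Latała–van Handel–Youssef [16, Theorem 1.1]).** Let $S$ be deterministic, and let $m_1^*\ge\dots\ge m_n^*$ be the decreasing rearrangement of the numbers $\max_j|S_{ij}|$. Then
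$$\mathbb E\|S\circ E\|\le C\Big(\max_i\Big(\sum_jS_{ij}^2\Big)^{1/2}+\max_km_k^*\sqrt{\log k}\Big).$$
The statement in [16] has unit variances on the diagonal, which affects only $C$. In particular, $\mathbb E\|E\|\le C\sqrt n$.

**Fact A.5 (Bernstein's inequality [26]).** A bounded continuous function with Fourier transform supported in $[-b,b]$ extends to an entire function of exponential type at most $b$. Any entire function $h$ of this type that is bounded on $\mathbb R$ satisfies $\sup_{\mathbb R}|h^{(m)}|\le b^m\sup_{\mathbb R}|h|$.

**Fact A.6 (Differential privacy [19, 20]).** Let $\mathbb P_B$ be the output law of a mechanism on input $B$. The mechanism is $(\varepsilon,\delta)$-DP if $\mathbb P_{B'}(\mathcal S)\le e^\varepsilon\mathbb P_B(\mathcal S)+\delta$ for all neighbors $B,B'$ and all measurable $\mathcal S$. It is $\rho$-zCDP if, for all neighbors and all $\alpha>1$,
$$\mathrm D_\alpha(\mathbb P_{B'}\|\mathbb P_B):=\frac1{\alpha-1}\log\int\Big(\frac{d\mathbb P_{B'}}{d\mathbb P_B}\Big)^\alpha d\mathbb P_B\le\rho\alpha .$$
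If $B$ and $B'$ are joined by a chain of $k$ neighbor steps, these conditions imply, respectively,
$$\mathbb P_{B'}(\mathcal S)\le e^{k\varepsilon}\big(\mathbb P_B(\mathcal S)+\delta/\varepsilon\big)\qquad\text{and}\qquad\mathrm D_\alpha(\mathbb P_{B'}\|\mathbb P_B)\le k^2\rho\alpha .$$
Neighbors differ by at most $\sqrt2$ in Frobenius norm. Hence $B\mapsto B+\sigma E$ is $(2\sigma^2)^{-1}$-zCDP. For $\varepsilon<1$ and $\sigma\ge\sqrt{2\log(1.25/\delta)}/\varepsilon$, it is $(\varepsilon,\delta)$-DP. Both properties are preserved by post-processing.
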